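# Convergence of Policy Gradient Methods to a Single Policy with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are commonly said to converge to a locally optimal policy. The classical guarantee is only that the gradient tends to zero, which implies neither convergence nor local optimality. The main obstacle is that the parameters usually diverge. We prove that, for almost every reward function, policy iteration, REINFORCE, and an actor–critic method each converge with probability one to a single policy on the states that remain visited. The result covers a general class of approximators, including smooth neural networks of any depth, and allows the weights to grow like a small power of the number of steps. A vanishing random tie-breaking term extends it to every reward function and every state. For Gibbs policies with arbitrary features we also prove that, for almost every reward function, unmodified REINFORCE reaches a locally optimal policy from any initial parameter.

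A principal reason for learning a policy directly is that value-based methods may never settle on one. Even with simple approximators, their policies can keep changing indefinitely (Gordon, 1996). Sutton, McAllester, Singh, and Mansour (2000) showed that a compatible value function yields the exact gradient of the performance $\rho$, and concluded that policy iteration with differentiable function approximation converges to a locally optimal policy. What their proof establishes about the parameters $\theta_k$ is

$$\nabla\rho(\theta_k)\to0. \tag{1}$$

Property (1) permits the very behavior that the method was meant to remove. Take one state, three actions with rewards $1,0,0$, and a scalar $\theta$. Give the first action probability $1/(2+2e^{-\theta})$, and divide the remainder between the others in the ratio $(2+\sin\theta):(2-\sin\theta)$. All the hypotheses of their theorem hold. Yet $\theta_k\to\infty$, and the policy cycles forever. Nor does (1) indicate optimality, since the gradient for a Gibbs policy is small near every deterministic policy.

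In this paper we address both parts of the original claim. Our starting point is that, for almost every reward function, two nearly stationary policies with nearly equal performance must behave nearly alike, even if their parameters are far apart. Convergence of performance can then be turned into convergence of the policy.

Earlier results are of three kinds. For general policies there are stationarity guarantees of first order (Konda and Tsitsiklis, 2003) and approximate second order (Zhang et al., 2020). These do not give a limiting policy. Stronger conclusions are known for tabular policies (Agarwal et al., 2021; Li and Wei, 2026) and for specially structured features (Mei et al., 2023). Finally, Łojasiewicz's inequality gives a single limit for gradient methods on analytic functions, provided that the parameters stay bounded (Absil, Mahony, and Andrews, 2005; Tadić, 2015; Dereich and Kassing, 2021). Recent work in this last direction treats divergent trajectories (Kranz et al., 2025; Do, Jentzen, and Kuckuck, 2026) and proves non-oscillation (arXiv:2612.21513; arXiv:2612.33902), in the setting of exact gradient flows. To our knowledge, ours is the first single-policy convergence theorem for sampled updates of a general network with unbounded weights.

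Our results have two limits. For general approximators we confine the weights to an expanding ball, and we leave open what happens when they grow faster. Local optimality is proved for Gibbs policies only, and we show that it is false in general.

## 1 Stationary Policy Theorem

We consider a finite MDP with bounded rewards of mean $\mathcal R_s^a$, a fixed start distribution, and discount rate $\gamma<1$. The policy $\pi(s,a,\theta)>0$ has parameter $\theta\in\mathbb R^l$. As usual $d^\pi(s)=\sum_t\gamma^t\Pr\{s_t=s\mid\pi\}$, and $Q^\pi$ and $A^\pi$ are the action values and advantages. Define the *occupancy* $\mu$ and the compatible features $\psi$ by

$$\mu_{sa}(\theta)=d^\pi(s)\pi(s,a),\qquad \psi_{sa}=\nabla\log\pi(s,a).$$

Then $\rho=\mathcal R^T\mu$. The occupancy determines the policy in every state that is visited. It is a smooth rational function of the action probabilities on the compact set of all policies. This is the only property of the MDP used in Sections 1 and 2, so those sections also apply to average reward when every policy is unichain.

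We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field. By Wilkie (1996), the structure can be chosen to include everything built in finitely many steps from arithmetic, $\exp$, and $\log$. We use these standard facts (van den Dries, 1998):

- **(T1)** Anything defined from tame objects by a first-order formula is tame. This includes derivatives, suprema, and limits.
- **(T2)** A tame subset of $\mathbb R$ is a finite union of points and intervals. The domain of a tame function of one variable splits into finitely many points and open intervals, with the function $C^1$ and monotone on each interval. In a tame family the number of pieces is uniformly bounded. Consequently a bounded tame $h(r)$ has a limit as $r\to\infty$, and $h'(r)=o(1/r)$.
- **(T3)** A tame family of nonempty sets has a tame selection.
- **(T4)** A tame set without interior lies in a closed null set. A tame function on a nonempty open set $U$ is continuous on some open box. A tame function on $U\times[1,\infty)$ is $C^1$ on $U'\times(r_0,\infty)$ for some open box $U'\subseteq U$ and some $r_0$.

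We assume that $\pi$ is tame and $C^2$, and that the first two derivatives of $\log\pi$ grow at most polynomially in $|\theta|$. This holds for a softmax applied to any finite network of affine maps, sigmoid, tanh, or softplus units, softmax attention, and normalization layers with a positive offset. Nothing is assumed about which policies or value functions can be represented.

Let $B_r$ be the closed ball of radius $r$ about the origin. A point $\theta\in B_r$ is *$\eta$-stationary* for a function $F_r$ on $B_r$ if

$$|\nabla F_r(\theta)-\lambda\theta|\le\eta$$

for some $\lambda\ge0$, with $\lambda=0$ unless $|\theta|=r$.

**Theorem 1 (Stationary Policies).** Let $f(\theta,r)\in\mathbb R$ and $m(\theta,r)\in\mathbb R^n$ be tame, and $C^1$ in $\theta$. Let $F_r=f+\zeta^Tm$, and let $q$ be a positive integer.

(i) For every $\zeta$ there are a constant $C$ and tame functions $v_1(r),\dots,v_N(r)$, with values in $F_r(B_r)$, such that for all large $r$ every $r^{-q}$-stationary point satisfies $|F_r(\theta)-v_a(r)|\le Cr^{1-q}$ for some $a$.

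(ii) For every $\zeta$ outside a closed null set there is a constant $C$ such that, for all large $r$, any two $r^{-q}$-stationary points with $|F_r(\theta)-F_r(\theta')|\le r^{1-q}$ satisfy

$$|m(\theta,r)-m(\theta',r)|\le Cr^{1-q}. \tag{2}$$

**Proof:** See the appendix.

Part (i) is a quantitative Sard theorem of a known type (Yomdin, 1983; Kurdyka, Orro, and Simon, 2000). Generic linear perturbations are also a familiar tool (Drusvyatskiy, Ioffe, and Lewis, 2016). The point of (ii) is that a single exceptional set serves for all large radii, with an explicit error bound. When $F_r=\mathcal R^T\mu$, the reason is that the occupancy of a stationary policy is the derivative of its performance with respect to $\mathcal R$. Two families of stationary policies whose performance agrees on an open set of rewards must therefore have the same occupancy.

## 2 Convergence with General Function Approximation

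Let $g_k$ be an estimate of $\nabla\rho(\theta_k)$, and let $\Pi_r$ denote projection onto $B_r$. We study the update

$$\theta_{k+1}=\Pi_{r_{k+1}}\!\left[\theta_k+\alpha_k\left(g_k+\xi/r_k^2\right)\right],\qquad \alpha_k=\alpha_1k^{-\beta},\quad r_k=r_1k^c, \tag{3}$$

where $\alpha_1,r_1>0$ are arbitrary and $0<\beta<1$. Expanding projections are a standard safeguard in stochastic approximation (see Andrieu and Vihola, 2014). The vector $\xi\in\mathbb R^l$ breaks ties. It is either zero or drawn once at random before learning begins.

Write $e_k=g_k-\nabla\rho(\theta_k)$ and $n_k=\lceil k^{\beta/2}\rceil$. We require only that the errors average out:

$$|g_k|\le k^{\beta/5},\qquad \left|\frac1{n_k}\sum_{j=k}^{k+n_k-1}e_j\right|\le k^{-\beta/10}. \tag{4}$$

**Theorem 2 (Policy Convergence).** There is a $c_0>0$, depending only on $\beta$ and the approximator, with the following property. Let $0<c\le c_0$, and let $\theta_k$ be any sequence satisfying (3) and (4) for all large $k$.

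(a) If $\xi=0$ and $\mathcal R$ lies outside a closed null set, then $\mu(\theta_k)$ converges. In particular, $\pi(s,a,\theta_k)$ converges in every state of positive limiting occupancy.

(b) For every $\mathcal R$, if $\xi$ lies outside a closed null set, then $\pi(s,a,\theta_k)$ converges for all $s$ and $a$.

In both cases the limit belongs to a finite set, and $r_k\nabla\rho(\theta_k)\to0$. Neither the finite set nor the null set depends on the sequence.

**Proof:** Put $F_r(\theta)=\rho(\theta)+\xi^T\theta/r^2$, which is bounded on $B_r$ uniformly in $r\ge1$. There is an integer $p\ge1$, depending only on the approximator, such that for large $r$ the number $L=r^p$ bounds, on $B_{2r}$, the norms of $\psi$ and of the first two derivatives of $\pi$, $\mu$, and $F_r$. Set

$$q=p+4,\qquad \delta=r^{-2q-p-1},\qquad \eta=\delta/r^2.$$

Call a quantity *negligible* if it is $O(r_k^Kk^{-\nu})$ for constants $K$ and $\nu>0$ depending only on $p$ and $\beta$. We write $\varepsilon$ for any such quantity. Only finitely many such estimates occur below, so we can choose $c_0$ to make all of them $o(\eta^2/L)$ at $r=r_k$. We also arrange that $L^2=o(k^{\beta/50})$.

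Divide time into consecutive *windows*. A window starting at $k$ uses $r=r_k$, and ends at the first $k'$ for which $\sum_{j=k}^{k'-1}\alpha_j\ge1/L$. For large $k$ this sum is at most $2/L$. The window has $O(k^\beta)$ steps, so $r_{k'}-r_k$ is negligible.

*Step 1: Removing the noise.* In the manner of Kushner and Clark (1978), compare a window with the noiseless sequence

$$x_k=\theta_k,\qquad x_{j+1}=\Pi_{r_{j+1}}[x_j+\alpha_j\nabla F_r(x_j)].$$

Projection is nonexpansive, so $u_j=\theta_j-x_j$ satisfies

$$|u_{j+1}|^2\le(1+2L\alpha_j)|u_j|^2+2\alpha_ju_j^Te_j+\alpha_j\varepsilon. \tag{5}$$

The last term includes the squared step, which is $O(\alpha_j^2k^{2\beta/5})$, and the change in $\xi/r_j^2$.

Split any partial sum of $\alpha_ju_j^Te_j$ into consecutive blocks of the lengths in (4). Within a block, $u_j$ changes by $O(k^{-3\beta/10})$ and $\alpha_j$ changes by a factor $1+O(k^{\beta/2-1})$. Freeze both at the start of the block, and use $|u_j|=O(r)$. By (4), a complete block contributes at most its total step size times

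$$O\!\left(rk^{-\beta/10}+k^{-3\beta/10}k^{\beta/5}+rk^{\beta/2-1}k^{\beta/5}\right).$$

A final incomplete block contributes $O(rk^{-3\beta/10})$. Thus all partial sums are negligible. Since $\sum_j2L\alpha_j\le4$, Gronwall's inequality applied to (5) shows that $\max_j|u_j|$ is negligible.

*Step 2: Progress within a window.* The defining inequality of the projection, together with $\alpha_jL\le1$, gives

$$F_r(x_{j+1})-F_r(x_j)\ge\frac{|x_{j+1}-x_j|^2}{2\alpha_j}.$$

For the $i$th window, let $\Phi_i=F_r(\theta_k)$ and $\Gamma_i=F_r(x_{k'})-F_r(x_k)\ge0$. By Step 1,

$$\Phi_{i+1}=\Phi_i+\Gamma_i+\varepsilon. \tag{6}$$

By the Cauchy–Schwarz inequality, the path $x_k,\dots,x_{k'}$ has length at most $2\sqrt{\Gamma_i}$. Some step of it has $|x_{j+1}-x_j|/\alpha_j\le\sqrt{2L\Gamma_i}$. For that step put $z_i=x_{j+1}$ and $\tilde r_i=r_{j+1}$. We have $x_j+\alpha_j\nabla F_r(x_j)-z_i=\alpha_j\lambda z_i$, where $\lambda\ge0$ vanishes unless $|z_i|=\tilde r_i$. Hence $|\nabla F_r(z_i)-\lambda z_i|\le2\sqrt{2L\Gamma_i}$. It follows that

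$$\begin{gathered} z_i\text{ is }\left(3\sqrt{L\Gamma_i}+\varepsilon\right)\text{-stationary for }F_{\tilde r_i},\\ |F_{\tilde r_i}(z_i)-\Phi_i|\le\Gamma_i+\varepsilon,\qquad \max_{k\le j\le k'}|\theta_j-z_i|\le2\sqrt{\Gamma_i}+\varepsilon. \end{gathered}\tag{7}$$

*Step 3: The performance follows one tame curve.* Apply Theorem 1(i) with exponent $2q+p+3$. It gives bounded tame functions $v_1,\dots,v_N$ such that the value of every $\eta$-stationary point is within $o(\delta)$ of one of them. By (T2), a bounded tame function of $r$ changes negligibly during a window.

Call a window *quiet* if $\Gamma_i\le\eta^2/(16L)$. By (7), every late quiet window has $|\Phi_i-v_a(r)|<\delta/2$ for some $a$.

Each ratio $(v_a-v_{a'})/\delta$ has a limit in $[-\infty,\infty]$. Choose $J$ exceeding the absolute value of every finite limit by at least 2. For large $r$, each of the functions $b=v_a\pm J\delta$ is then at distance at least $\delta$ from all of $v_1,\dots,v_N$.

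Consider $\Delta_i=\Phi_i-b(r)$ for large $i$. If $0\le\Delta_i\le\delta/2$, the window is not quiet, and (6) gives $\Delta_{i+1}>\Delta_i$. If $\Delta_i>\delta/2$, then (6) gives $\Delta_{i+1}>0$. So either $\Delta_i\ge0$ for all large $i$, or $\Delta_i<0$ for all large $i$.

Therefore, for each $a$, the distance $|\Phi_i-v_a(r)|$ is eventually at most $J\delta$ or eventually at least $J\delta$. Suppose the second alternative held for every $a$. Then no late window would be quiet. At least a constant times $k^{1-\beta}$ windows begin between times $k$ and $2k$, and each would increase $\Phi$ by at least $\eta^2/(32L)$. Since $k^{\beta-1}$ is negligible, this contradicts the boundedness of $\Phi$. Thus for one fixed $v=v_a$,

$$\Phi_i=v(r)+O(\delta),\qquad\text{and by (6),}\qquad \Gamma_i=O(\delta). \tag{8}$$

*Step 4: The policy follows one tame curve.* Let $T(r)$ be the set of $r^{-q}$-stationary points with $|F_r-v(r)|\le r^{-q}$. By (7) and (8), $z_i\in T(\tilde r_i)$ for large $i$, and every iterate of the window lies within $O(r^{-q})$ of $z_i$. Since $T(r)$ is nonempty for arbitrarily large $r$, it is nonempty for all large $r$ by (T2). Choose a tame curve $\theta^*(r)\in T(r)$. Both $\mu(\theta^*(r))$ and $\pi(\cdot,\cdot,\theta^*(r))$ have limits.

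In case (a), apply Theorem 1(ii) with $f=0$, $m=\mu$, and $\zeta=\mathcal R$. This gives $\mu(z_i)-\mu(\theta^*(\tilde r_i))\to0$. Since $Lr^{-q}\to0$, the sequence $\mu(\theta_k)$ converges.

In case (b), apply it with $f=\rho$, $m=\theta/r^2$, and $\zeta=\xi$. This gives $|z_i-\theta^*(\tilde r_i)|=O(r^{3-q})=o(1/L)$, so the whole policy converges.

In either case one curve $\theta^*$ can be fixed in advance for each $v_a$ that occurs. Hence there are at most $N$ possible limits.

It remains to bound the gradient. Choose tamely an $r^{-q}$-stationary point $\theta(r)$ at which $|\nabla F_r|$ is at least half its supremum over such points. Since $\theta(r)/r$ is bounded, (T2) gives $\theta'(r)=O(1)$. If eventually $|\theta(r)|<r$, then $|\nabla F_r|\le r^{-q}$ there. Otherwise $|\theta(r)|=r$ eventually, so $\theta^T\theta'=r$ and

$$o(1/r)=\frac d{dr}F_r(\theta(r))=\lambda r+O(r^{-2}).$$

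In both cases $|\nabla F_r|=o(1/r)$ uniformly over the $r^{-q}$-stationary points. Applying this at $z_i$, and using $Lr^{-q}=o(1/r)$, gives $r_k\nabla\rho(\theta_k)\to0$. Q.E.D.

## 3 Application to REINFORCE and Actor–Critic Methods

Theorem 2 is a statement about individual sequences, so applying it to an algorithm requires only checking (4). We consider three algorithms.

*Policy iteration* fits the compatible approximation $f_w(s,a)=w^T\psi_{sa}$ exactly at each step. By Theorem 2 of Sutton et al. (2000), its update direction is $g_k=\nabla\rho(\theta_k)$.

*REINFORCE* (Williams, 1992) draws a pair $(s,a)$ from $(1-\gamma)\mu(\theta_k)$, by following the policy for a geometric number of steps. It then takes action $a$ and continues with the policy. Let $\hat Q_k$ be $(1-\gamma)^{-1}$ times the $t$th subsequent reward, where $t\ge1$ is drawn with probability $(1-\gamma)\gamma^{t-1}$. This is a bounded unbiased estimate of $Q^\pi(s,a)$. Writing $\psi_k$ for the features of the sampled pair, the update direction is

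$$g_k=(1-\gamma)^{-1}\hat Q_k\psi_k. \tag{9}$$

It is unbiased by the policy gradient theorem.

*Actor–critic* replaces $\hat Q_k$ in (9) by $w_k^T\psi_k$, and learns $w$ incrementally with a vanishing decay:

$$w_{k+1}=(1-k^{-\beta/4})\left[w_k+k^{-\beta/50}(\hat Q_k-w_k^T\psi_k)\psi_k\right]. \tag{10}$$

The compatible features are allowed to be linearly dependent, or to become so in the limit.

**Corollary 1.** For each of these algorithms, the conclusions of Theorem 2 hold with probability one. If the projection is omitted, then with probability one either the same conclusions hold or $|\theta_k|>r_1k^c$ infinitely often.

**Proof:** It suffices to verify (4) almost surely on the event that $|\theta_k|\le r_k$ for all large $k$. For policy iteration this is immediate. For REINFORCE, the errors $e_k\mathbf 1\{|\theta_k|\le r_k\}$ are martingale differences of size $O(L)$. Azuma's inequality and the Borel–Cantelli lemma bound their averages in (4) by $O(Lk^{-\beta/4}\sqrt{\log k})$.

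For actor–critic, eventually $k^{-\beta/50}|\psi_k|^2\le1$. Expanding the square shows that the bracket in (10) then has squared norm at most $|w_k|^2+\hat Q_k^2$. By induction $|w_k|^2=O(k^{\beta/4})$, which gives the first condition in (4). Rearranging (10),

$$(\hat Q_k-w_k^T\psi_k)\psi_k=k^{\beta/50}(w_{k+1}-w_k)+O(k^{\beta/50-\beta/8}).$$

Summation by parts shows that the average of this over $n_k$ steps is $o(k^{-\beta/10})$. The second condition thus follows from the estimate for REINFORCE. Q.E.D.

## 4 Convergence to a Locally Optimal Policy

When the parameters diverge, local optimality needs a definition. Suppose $\rho(\theta_k)\to\rho_\infty$. We say that the limit is *locally optimal* if there is an $\epsilon>0$ such that, for all large $k$,

$$\rho(\theta)\le\rho_\infty\quad\text{whenever }|\theta-\theta_k|\le\epsilon. \tag{11}$$

If $\theta_k$ converges, this says exactly that its limit is a local maximum. Unlike (1), it is not automatic near deterministic policies.

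Property (11) can fail for tame approximators on an open set of rewards and initial points. Take two actions, and give the better one probability $1/(1+e^{-\theta^3})$. From any small negative $\theta_1$, policy iteration converges to the inflection point $0$. We now show that such failures are exceptional for the Gibbs policies

$$\pi(s,a)=\frac{e^{\theta^T\phi_{sa}}}{\sum_be^{\theta^T\phi_{sb}}}.$$

No projection or tie-breaking is needed.

**Theorem 3 (Local Optimality).** Fix any transition probabilities and any features $\phi_{sa}$. Let $\theta_{k+1}=\theta_k+\alpha_1k^{-\beta}g_k$ with $1/2<\beta\le1$. For almost every $\mathcal R$, the occupancy $\mu(\theta_k)$ converges and the limit is locally optimal. This holds for policy iteration from almost every $\theta_1$, and for REINFORCE with probability one from every $\theta_1$.

We first separate the actions that survive from those that are discarded. Let $\Sigma$ be the support of the occupancy of some policy, with zero probabilities allowed. For each state $s$ occurring in $\Sigma$, fix an action $a_s$ with $(s,a_s)\in\Sigma$. Let $\mathcal O$ consist of the pairs outside $\Sigma$ at these states, and put $\chi_{sa}=\phi_{sa}-\phi_{sa_s}$.

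Let $X$ be the span of $\{\chi_{sa}:(s,a)\in\Sigma\}$, and write $\theta=(x,y)\in X\oplus X^\perp$. Obtain $\bar\pi$ from $\pi$ by deleting the actions in $\mathcal O$ and renormalizing. Its occupancy $\bar\mu(x)$ and performance $\bar\rho(x)$ depend only on $x$. The performance difference identity (Kakade and Langford, 2002) gives

$$\rho=\bar\rho+D,\qquad D=\sum_{(s,a)\in\mathcal O}\pi(s,a)\,d^{\bar\pi}(s)\Big[Q^\pi(s,a)-\sum_b\bar\pi(s,b)Q^\pi(s,b)\Big]. \tag{12}$$

Let $M=\sum_{\mathcal O}\pi(s,a)$. Every derivative of a Gibbs probability is bounded by a constant times that probability. Hence

$$|D|+|\nabla D|+\|\nabla^2D\|+|\nabla M|\le CM. \tag{13}$$

For a critical point $x^*$ of $\bar\rho$, define the convex set

$$U_\epsilon=\{\theta:\ |x-x^*|<\epsilon,\ \ \theta^T\chi_{sa}<-1/\epsilon\text{ for all }(s,a)\in\mathcal O\}.$$

**Lemma 1.** For almost every $\mathcal R$, every $\Sigma$, and every critical point $x^*$ of $\bar\rho$, the Hessian of $\bar\rho$ at $x^*$ is nonsingular on $X$. Moreover, there are $b,\epsilon>0$ such that $|\nabla_yD|\ge bM$ on $U_\epsilon$.

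The lemma is proved in the appendix. Its second assertion resembles the Newton nondegeneracy condition of Kouchnirenko (1976).

**Proof of Theorem 3:** Take $\mathcal R$ as in Lemma 1, with no zero entry. Then there are only countably many pairs $(\Sigma,x^*)$.

*Step 1: Convergence.* The function $\rho$ is bounded and has Lipschitz gradient. The errors $e_k$ are bounded martingale differences, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. Under these conditions $\nabla\rho(\theta_k)\to0$ almost surely (Bertsekas and Tsitsiklis, 2000).

Take any limit point of $\mu(\theta_k)$, and let $\Sigma$ be its support. Along the corresponding subsequence, $M\to0$ and $x$ converges to some $x^*$. By (12) and (13), $x^*$ is critical for $\bar\rho$, and the limit point is $\bar\mu(x^*)$. So the set of limit points is countable. It is also connected, because $\mu(\theta_k)$ is bounded and its increments vanish. Hence it is a single point. For the corresponding $(\Sigma,x^*)$, the iterates eventually stay in every $U_\epsilon$.

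*Step 2: The discarded actions lower the performance.* If $\mathcal O$ is empty then $D=0$. Otherwise, use the almost sure convergence of $\sum\alpha_ke_k$ to define $z_k=(x^*,\tilde y_k)$, where $\tilde y_k$ is the $y$-component of $\theta_k+\sum_{j\ge k}\alpha_je_j$. Then $z_k-\theta_k\to0$, and by (13),

$$\tilde y_{k+1}-\tilde y_k=\alpha_k\nabla_yD(\theta_k)=\alpha_k\left[\nabla_yD(z_k)+o(M(z_k))\right].$$

For large $k$, Lemma 1 and (13) give

$$D(z_{k+1})-D(z_k)\ge\tfrac12b^2\alpha_kM(z_k)^2\ge b'|M(z_{k+1})-M(z_k)|$$

for some $b'>0$. Both $D(z_k)$ and $M(z_k)$ tend to zero, so summing from $k$ to infinity yields $D(z_k)\le-b'M(z_k)$. By (13), $D<0$ on a ball of fixed radius about $\theta_k$ for all large $k$. In view of (12), property (11) follows once we know that $x^*$ is a local maximum of $\bar\rho$.

*Step 3: Other critical points are avoided.* The usual theorems on unstable points (Pemantle, 1990; Lee et al., 2016) concern finite limits. We instead compare two runs, an idea used by Jin et al. (2017).

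Fix $(\Sigma,x^*)$ with $x^*$ not a local maximum. Let $H$ be the Hessian of $\bar\rho$ there, extended by zero on $X^\perp$. Its largest eigenvalue $\lambda$ is positive. Let $P$ project onto the corresponding eigenspace, which lies in $X$. Choose $\lambda<\kappa'<\kappa<2\lambda$, with $\kappa$ greater than twice every other eigenvalue. For $\omega>0$, put

$$G(u)=|Pu|^2-\omega|u-Pu|^2.$$

Expansion to first order in $\alpha$ shows that, for small $\alpha$ and every symmetric $\bar H$ close enough to $H$,

$$G(u+\alpha\bar Hu)\ge(1+\kappa\alpha)G(u),\qquad \|I+\alpha\bar H\|\le1+\kappa'\alpha. \tag{14}$$

While two runs both lie in $U_\epsilon$, their difference obeys

$$u_{j+1}=(I+\alpha_j\bar H_j)u_j+\alpha_j(e_j-e_j'),$$

where $\bar H_j$ is the average of $\nabla^2\rho$ along the segment joining them. By convexity and (13), the inequalities (14) apply for small $\epsilon$ and large $j$. Also $G(u_j)\le4\epsilon^2$.

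For policy iteration the noise vanishes. Two runs that stay in $U_\epsilon$ from a large time $k$ onward must then have $G(u_k)\le0$, since otherwise $G(u_j)\to\infty$. The possible values of $\theta_k$ therefore lie on a Lipschitz graph over $\ker P$, which is a null set. Each update map is analytic. Its Jacobian determinant is positive at a minimizer of $\rho+|\theta|^2/(4\alpha_j)$, and hence nonzero almost everywhere. So preimages of null sets are null, and the corresponding initial points form a null set.

For REINFORCE, we first note that $E|Pe_j|^2$ is bounded below on $U_\epsilon$ for small $\epsilon$. Indeed, by the definition of $X$, some pair $(s,a)\in\Sigma$ has $P\psi_{sa}$ bounded away from zero there. This pair is sampled with probability bounded below, and $E[\hat Q_j^2\mid s,a]\ge(\mathcal R_s^a)^2>0$. Meanwhile the mean $\nabla\rho$ tends to zero uniformly as $\epsilon\to0$.

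Now take two conditionally independent continuations from $\theta_k\in U_\epsilon$, and let $\tau$ be the first time either leaves $U_\epsilon$. Choose $\omega$ small enough that the conditional mean of $G(e_j-e_j')$ is at least some $\sigma>0$ before $\tau$. Then shrink $\epsilon$ so that (14) applies. Put $\Lambda_j=\prod_{i=k}^{j-1}(1+\kappa\alpha_i)$, and define $\Lambda_j'$ likewise with $\kappa'$. For $j<\tau$,

$$\frac{G(u_{j+1})}{\Lambda_{j+1}}\ge\frac{G(u_j)}{\Lambda_j}+\frac{\sigma\alpha_j^2+N_j}{\Lambda_{j+1}}, \tag{15}$$

where $N_j$ is a martingale difference with $|N_j|\le C(\alpha_j|u_j|+\alpha_j^2)$.

Since $u_k=0$, the second inequality in (14) gives $E[|u_j|^2\mathbf 1\{j<\tau\}]\le C\alpha_k(\Lambda_j')^2$. Thus $Z=\sum_{k\le j<\tau}N_j/\Lambda_{j+1}$ has mean zero and variance at most

$$C\alpha_k^2\sum_{j\ge k}\alpha_j(\Lambda_j'/\Lambda_j)^2\le C'\alpha_k^2.$$

If $\tau=\infty$, then $G(u_j)$ stays bounded above while $\Lambda_j\to\infty$. Summing (15) gives

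$$Z\le-\sigma\sum_{j=k}^{2k}\alpha_j^2/\Lambda_{j+1}\le-\sigma'\alpha_k,$$

where $\sigma'>0$ does not depend on $k$. By Cantelli's inequality, $\Pr\{\tau=\infty\}\le C'/(C'+\sigma'^2)<1$.

This probability is the square of the conditional probability that a single run stays in $U_\epsilon$ from time $k$ onward. The latter is therefore bounded away from one, uniformly for large $k$. By Lévy's zero–one law, a run eventually stays in $U_\epsilon$ with probability zero. A countable union over $(\Sigma,x^*)$ completes the proof for both algorithms. Q.E.D.

Property (11) measures nearness by the parameters. For arbitrary features it cannot be replaced by nearness of action probabilities (compare Mei et al., 2023). Take one state, $\gamma=0$, and three actions with features $(0,0),(-1,0),(-2,-1)$ and rewards near $0,-1,1$. Write $\theta=(u,v)$. In the region $u\ge3$, $u+v\ge3$, an exact step increases both $u$ and $u+v$ by at least $\alpha_k\pi(2)/2$. The policy therefore converges to the first action, although every mixture with positive probabilities is representable and the third action is better.

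The stronger property does hold in the tabular POMDP setting of Jaakkola, Singh, and Jordan (1995).

**Corollary 2.** Suppose that each state determines an observation $o$, that there is one parameter $\theta_{oa}$ for each observation and action, and that every policy visits every state. Then, for almost every $\mathcal R$, the limit in Theorem 3 is a local maximum of $\rho$ among all memoryless policies, with nearness measured by action probabilities.

**Proof:** Let $A_{oa}$ be the limit of $\sum d^\pi(s)A^\pi(s,a)$, summed over the states with observation $o$. For a discarded action this is a nonconstant affine function of that action's rewards, which do not affect $x^*$. So we may assume it is nonzero. By (12) and Step 3, it suffices to show that it is negative. We adapt an argument of Agarwal et al. (2021).

We have $\partial\rho/\partial\theta_{oa}=\pi(o,a)(A_{oa}+o(1))$. Hence each discarded parameter is eventually monotone, apart from a convergent noise sum. Suppose $A_{oa}>0$. Then $\theta_{oa}$ is bounded below, so the parameters of the surviving actions at $o$ tend to $+\infty$. Let $\mathcal B$ be the set of actions whose parameters at $o$ tend to $-\infty$. Their probabilities are $o(\pi(o,a))$.

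The sum of $\theta_{ob}$ over $b\notin\mathcal B\cup\{a\}$ tends to $+\infty$. But the partial derivatives at $o$ sum to zero, so the drift of this sum is $-\alpha_k\pi(o,a)(A_{oa}+o(1))<0$. This is a contradiction. Q.E.D.

## References

Absil, P.-A., Mahony, R., Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimization 16*:531–547.

Agarwal, A., Kakade, S. M., Lee, J. D., Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR 22*(98).

Andrieu, C., Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli 20*:545–585.

Bertsekas, D. P., Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optimization 10*:627–642.

Dereich, S., Kassing, S. (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

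Do, T., Jentzen, A., Kuckuck, B. (2026). On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optimization 26*:513–534.

Gordon, G. J. (1996). Chattering in SARSA($\lambda$). CMU Learning Lab Technical Report.

Jaakkola, T., Singh, S. P., Jordan, M. I. (1995). Reinforcement learning algorithms for partially observable Markov decision problems. *NIPS 7*, pp. 345–352.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., Jordan, M. I. (2017). How to escape saddle points efficiently. *Proc. ICML*.

Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proc. ICML*.

Konda, V. R., Tsitsiklis, J. N. (2003). On actor-critic algorithms. *SIAM J. Control and Optimization 42*:1143–1166.

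Kouchnirenko, A. G. (1976). Polyèdres de Newton et nombres de Milnor. *Inventiones Math. 32*:1–31.

Kranz, J., Gallon, D., Dereich, S., Jentzen, A. (2025). SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

Kurdyka, K., Orro, P., Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geometry 56*:67–92.

Kushner, H. J., Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Lee, J. D., Simchowitz, M., Jordan, M. I., Recht, B. (2016). Gradient descent converges to minimizers. arXiv:1602.04915.

Li, W., Wei, K. (2026). On the policy convergence of policy mirror descent methods. arXiv:2607.11626.

Mei, J., Dai, B., Agarwal, A., Ghavamzadeh, M., Szepesvári, C., Schuurmans, D. (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS 36*.

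*Non-oscillation of gradient trajectories for definable potentials* (2026). arXiv:2612.33902.

*Non-oscillation of real analytic gradient trajectories* (2026). arXiv:2612.21513.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability 18*:698–712.

Sutton, R. S., McAllester, D., Singh, S., Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*, pp. 1057–1063.

Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications 125*:1715–1755.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc. 9*:1051–1094.

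Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning 8*:229–256.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Annalen 264*:495–515.

Zhang, K., Koppel, A., Zhu, H., Başar, T. (2020). Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control and Optimization 58*:3586–3612.

## Appendix: Proofs of Theorem 1 and Lemma 1

Both parts of Theorem 1 use one observation. Let $\theta(t)$ be a differentiable curve in a fixed ball $B_r$, with $t$ in an open interval. Whenever the curve is on the boundary, $|\theta(t)|^2$ is at a maximum, so $\theta^T\theta'=0$. At any $\eta$-stationary point of the curve we therefore have

$$|\nabla F_r^T\theta'|\le\eta|\theta'|. \tag{16}$$

**Theorem 1(i).** Let $V_r$ be the set of values of $F_r$ at $r^{-q}$-stationary points. For each $t\in V_r$ choose such a point $\theta(t)$ with $F_r(\theta(t))=t$, tamely in $(t,r)$. Apart from finitely many points, $V_r$ splits into a uniformly bounded number of intervals on which every coordinate of $\theta(t)$ is $C^1$ and monotone. The total length of these curves is $O(r)$.

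On each interval, (16) gives $1\le r^{-q}|\theta'(t)|$. So $V_r$ has measure $O(r^{1-q})$. For large $r$ it has a constant number of components. Their left endpoints are the required functions $v_a(r)$.

**Theorem 1(ii).** We first prove a fact about derivatives. Let $h(\zeta,r)$ be bounded and tame on $U\times[1,\infty)$, with $U$ open. Then there is an open box in $U$ on which $h$ is $C^1$ for large $r$, and at each point of which $\partial h/\partial\zeta=O(1)$ as $r\to\infty$.

By (T4) we may assume that $h$ is $C^1$. At each $\zeta$, the derivative $\partial h/\partial\zeta_i$ has a limit in $[-\infty,\infty]$. Suppose this limit is $+\infty$ on an open set. At each point of that set the derivative is positive and increasing in $r$ beyond some threshold. The threshold can be chosen tamely, so it is bounded on some box. Integrate along a segment of this box in direction $i$. By monotone convergence, the difference of $h$ between the endpoints tends to infinity, which is impossible. The same argument excludes $-\infty$. By (T4), the points with an infinite limit lie in a closed null set. This proves the fact.

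Now let $W(\zeta,r)$ be the supremum of $r^{q-1}|m(\theta,r)-m(\theta',r)|$ over the pairs in (ii). Such pairs exist, since a maximizer of $F_r$ can be paired with itself. The function $W$ is finite and tame. By (T2) and (T4), it suffices to show that $\{\zeta:W(\zeta,r)\to\infty\}$ has no interior.

Suppose that it does. On an open subset choose tame pairs $\theta_1(\zeta,r),\theta_2(\zeta,r)$ attaining at least half the supremum. Apply the fact above successively to the coordinates of $\theta_1/r$ and $\theta_2/r$, and to

$$h=r^{q-1}\left[F_r(\theta_1)-F_r(\theta_2)\right].$$

All these functions are bounded by one. We obtain a point $\zeta$ at which $\partial\theta_j/\partial\zeta=O(r)$ and $\partial h/\partial\zeta=O(1)$. By the chain rule and (16),

$$\frac{\partial}{\partial\zeta}\left[F_r(\theta_j(\zeta,r))\right]=m(\theta_j,r)+O(r^{1-q}),\qquad j=1,2.$$

Subtracting,

$$m(\theta_1,r)-m(\theta_2,r)=r^{1-q}\frac{\partial h}{\partial\zeta}+O(r^{1-q})=O(r^{1-q}).$$

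This contradicts $W(\zeta,r)\to\infty$. Q.E.D.

**Lemma 1.** The component $x$ can be recovered smoothly from the logarithms of the ratios $\bar\mu_{sa}/\bar\mu_{sa_s}$, for $(s,a)\in\Sigma$. Thus $\bar\mu$ is an immersion, and $(x,\mathcal R)\mapsto\nabla\bar\rho(x)$ is a submersion onto $X$. By the parametric form of Sard's theorem, for almost every $\mathcal R$ all critical points of $\bar\rho$ are nondegenerate. They then form a countable set that depends only on the rewards in $\Sigma$.

Suppose the second assertion fails at such a point $x^*$. Then $\mathcal O$ is nonempty, and there is a sequence $\theta_n$ with

$$x_n\to x^*,\qquad M(\theta_n)\to0,\qquad \nabla_yD(\theta_n)/M(\theta_n)\to0.$$

Pass to a subsequence along which the policy and all the ratios $\pi(s,a)/M$, for $(s,a)\in\mathcal O$, converge. Let $T$ be the support of the limiting policy, over all states. Let $I\subseteq\mathcal O$ be the nonempty set of pairs with positive limiting ratio. Fix $(s',a')\in I$, and write $\chi=\chi_{s'a'}$.

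Let $E$ be the span of the vectors $\phi_{sa}-\phi_{sb}$ with $(s,a),(s,b)\in T$, together with the vectors $\chi_{sa}-\chi$ with $(s,a)\in I$. Then $X\subseteq E$. The inner product of $\theta_n$ with each spanning vector converges. So the projection of $\theta_n$ on $E$ converges to a point $\theta^\circ$, whose $x$-component is $x^*$. Since $\theta_n^T\chi\to-\infty$, we have $\chi\notin E$.

Let $\tilde\mu(\theta)$ and $\tilde A(\theta)$ be the occupancy and advantages of the Gibbs policy restricted to $T$. Define

$$K(\theta)=\sum_{(s,a)\in I}e^{\theta^T(\chi_{sa}-\chi)}\,\tilde\mu_{sa_s}(\theta)\,\tilde A_{sa}(\theta).$$

This function is constant along $E^\perp$. By (12), for every $u$,

$$e^{-\theta_n^T\chi}D(\theta_n+u)\to e^{u^T\chi}K(\theta^\circ+u).$$

The first derivatives converge too, because (13) bounds the second derivatives locally uniformly. Hence

$$u^T\left[K(\theta^\circ)\chi+\nabla K(\theta^\circ)\right]=0\qquad\text{for all }u\in X^\perp.$$

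Taking $u\in E^\perp$ with $u^T\chi\ne0$ gives $K(\theta^\circ)=0$. It follows that $\nabla_yK(\theta^\circ)=0$ as well.

The restricted policy never takes action $a'$ in state $s'$. Therefore

$$K(\theta)/\tilde\mu_{s'a_{s'}}(\theta)=\mathcal R_{s'}^{a'}+h(\theta),$$

where $h$ is smooth and does not depend on $\mathcal R_{s'}^{a'}$. We have shown that $-\mathcal R_{s'}^{a'}$ is a critical value of $y\mapsto h(x^*,y)$. With the other rewards fixed, there are countably many choices of $x^*$, so Sard's theorem confines $\mathcal R_{s'}^{a'}$ to a null set. There are finitely many choices of $\Sigma$, $T$, $I$, and $(s',a')$, and Fubini's theorem completes the proof. Q.E.D.
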